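# An accelerated active-set algorithm with an explicit work bound for degenerate least squares semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the least squares semidefinite program with $m$ linear equality and inequality constraints, assuming only that its dual has a nonempty bounded solution set. The active-set algorithm of Shen, Wang, Xue and Zhang converges quadratically under strict complementarity and constraint nondegeneracy. We remove both conditions and bound the cost of doing so. Let $d$ be the codimension by which nondegeneracy fails. Our algorithm is randomized and matrix-free, keeps $O(\ell)$ vectors of length $m$, and at least squares the KKT residual in every iteration. If $\ell\ge\max\{d,1\}$, it reaches residual $\varepsilon$ after an expected number $O(\ell\sqrt\kappa\log(1/\varepsilon))$ of spectral decompositions and operator–vector products, plus an explicit start-up term independent of $\varepsilon$. It also solves auxiliary problems in dimension $\ell$. The condition number $\kappa$ disregards the $\ell$ smallest singular values of a complementarity operator, and neither an error bound constant nor the singularity degree enters. For $d=0$ the algorithm ends as a pure semi-smooth Newton method.

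**Keywords** Semidefinite programs · Degeneracy · Active set · Semi-smooth Newton · Cutting planes · Complexity

**Mathematics Subject Classification** 65K05 · 90C22 · 90C25

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$ with the trace inner product, and $\mathcal S^n_+$ for the positive semidefinite cone. Given $G,A_1,\dots,A_m\in\mathcal S^n$ and $b\in\mathbb R^m$, the least squares semidefinite program (LSSDP) is

$$
\begin{array}{ll}
\min & \frac12\|X-G\|_F^2\\
\text{s.t.} & \langle A_i,X\rangle=b_i,\quad i\in\mathcal E=\{1,\dots,p\},\\
& \langle A_i,X\rangle\ge b_i,\quad i\in\mathcal I=\{p+1,\dots,m\},\\
& X\in\mathcal S^n_+ .
\end{array}\tag{1.1}
$$

In applications $m$ can be of order $n^2$, so a dense $m\times m$ matrix cannot be stored. The problem is usually solved through its dual, by quasi-Newton [17], projected gradient [3] or Newton-type methods [8, 16, 21]. Shen, Wang, Xue and Zhang [22] combined an active-set estimate, L-BFGS steps and semi-smooth Newton steps computed by conjugate gradients (CG). They proved global convergence assuming uniform bounds on the iteration matrices. Their main result [22, Theorem 5.3] is quadratic convergence under constraint nondegeneracy and strict complementarity of the inequalities. The smoothing Newton method of Gao and Sun [8] needs only nondegeneracy.

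Degeneracy leads to singular Newton matrices [11], and several recent papers address it. Feng, Ding and Li [7] obtain quadratic convergence under conditions that, for (1.1), amount to a weak strict Robinson constraint qualification; see also [2], and [5] for polyhedral projections. Mohammad-Nezhad, Sampourmahani and Terlaky [18] give an interior point method for linear semidefinite programs that is superlinear without strict complementarity. It requires a predictor regularity condition and a predictor whose order is at least a ramification index. First-order methods are known to converge linearly under quadratic growth, strict complementarity or nondegeneracy [6, 12, 13, 19]. For smooth functions with fourth-order growth, adaptive stepsizes give nearly linear convergence [4].

Each of these rates depends on a regularity condition. Interior point and cutting-plane methods converge linearly without one, but their standard bounds grow with the dimension, and they store dense matrices of order $m$.

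In this paper we measure degeneracy instead of excluding it. Let $d$ be the codimension by which constraint nondegeneracy fails, and choose a memory parameter $\ell\ge\max\{d,1\}$. We assume that the dual solution set is nonempty and bounded, as is implicit in [22], and we count spectral decompositions and operator–vector products. Our algorithm reduces a small KKT residual $\varrho$ to at most $\varrho^2$ with

$$O\big(\ell\sqrt\kappa\,\log(1/\varrho)\big)\tag{1.2}$$

such operations in expectation, together with some auxiliary computations in dimension $\ell$. The implied constant is absolute, and $\kappa$, defined in (2.4), is finite whenever $\ell\ge d$. We also bound the work needed before (1.2) applies.

The squaring of the residual is enforced by an acceptance test, so the substance of the result is its cost. Up to the factor $\ell$, (1.2) has the form of the standard CG bound for one quadratically convergent Newton step on a *nondegenerate* problem. It involves neither the singularity degree [23] nor an error bound constant, and it depends on $m$ and $n$ only through $\ell$ and $\kappa$. The result is most useful when $d\ll m$; in the worst case $d=m$.

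Several ingredients are borrowed. Gladin, Alkousa and Gasnikov [9] combine cutting planes in a given small block of variables with a fast gradient method in a strongly convex block, and pay for each cut with a high-accuracy inner solve. We also use deflation [20], randomized subspace iteration [10], level methods [15] and inscribed ellipsoids [25]. The new point is that the complementarity equations of (1.1) locate the flat directions of the dual to the accuracy needed at the current iterate. Tracking these directions makes each cut cost $O(\sqrt\kappa)$ gradients, however small the residual is.

Section 2 introduces the dual problem, the defect $d$ and the condition number. Section 3 describes the algorithm. Global convergence and the work bound are proved in Sect. 4, and the Newton phase is analysed in Sect. 5. Section 6 gives an example, and Sect. 7 concludes.

## 2 The dual problem and optimality conditions

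### 2.1 The dual problem

Let $\mathcal A(X)=(\langle A_i,X\rangle)_{i=1}^m$, with adjoint $\mathcal A^*$. After dividing $\mathcal A$ and $b$ by an upper bound on the operator norm, we assume $\|\mathcal A\|\le1$. Let $[\cdot]_+$ be the projection onto $\mathcal S^n_+$, and put

$$Z(y)=G+\mathcal A^*y,\qquad X(y)=[Z(y)]_+,\qquad S(y)=[-Z(y)]_+ .$$

Then $Z(y)=X(y)-S(y)$ and $S(y)X(y)=0$. Up to a constant, the dual of (1.1) is (see [8])

$$\min_{y\in\mathcal Y}\ f(y)=\tfrac12\|X(y)\|_F^2-\langle b,y\rangle,\qquad \mathcal Y=\mathbb R^p\times\mathbb R^{m-p}_+ .\tag{2.1}$$

The function $f$ is convex on $\mathbb R^m$, and its gradient $g(y)=\mathcal A(X(y))-b$ is 1-Lipschitz. The following assumption is in force throughout.

**Assumption 2.1** The solution set $\mathcal Y^*$ of (2.1) is nonempty and bounded.

It holds under the usual Slater condition [8]: $A_1,\dots,A_p$ are linearly independent, and some feasible $X\succ0$ satisfies the inequalities strictly.

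Let $f^*$ be the optimal value and $\Delta(y)=f(y)-f^*$. For a starting point $y^0\in\mathcal Y$, the level set $\mathcal L=\{y\in\mathcal Y:f(y)\le f(y^0)\}$ is compact. Define the slack $s(y)\in\mathbb R^m$ by $s_i(y)=0$ on $\mathcal E$ and $s_i(y)=\max\{g_i(y),0\}$ on $\mathcal I$. Put

$$B=\max_{y\in\mathcal L}\max\{1,\|Z(y)\|_2,\|y\|_\infty,\|s(y)\|_\infty\},\qquad R=\max\{B,\operatorname{diam}\mathcal L\}.$$

### 2.2 Optimality conditions

Fix $y^*\in\mathcal Y^*$. Then $X^*=X(y^*)$ is the solution of (1.1). The vector $s^*=g(y^*)=s(y^*)$ satisfies $s^*\circ y^*=0$, where $\circ$ is the entrywise product. Neither $X^*$ nor $s^*$ depends on the choice of $y^*$.

As in [22], the KKT residual is

$$\varrho(y)=\|y-y^+\|,\qquad y^+=\Pi_{\mathcal Y}(y-g(y)).$$

The standard projected gradient inequality states that $f(y^+)\le f(w)+\langle y-y^+,y-w\rangle-\frac12\varrho(y)^2$ for $w\in\mathcal Y$. Take $w=y$ and $w=y^*$. For $y\in\mathcal L$ this gives $y^+\in\mathcal L$, $f(y^+)\le f(y)$, and

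$$\varrho(y)^2\le2\Delta(y),\qquad \Delta(y^+)\le\varrho(y)\|y-y^*\|\le R\varrho(y).\tag{2.2}$$

### 2.3 The defect and the condition number

Define the complementarity operator $C(y):\mathbb R^m\to\mathbb R^{n\times n}\times\mathbb R^m$ by

$$C(y)h=\big((\mathcal A^*h)X(y),\ s(y)\circ h\big),\qquad C_*=C(y^*).$$

We call $d=\dim\ker C_*$ the *defect* of (1.1). With $\mathcal Q=\{0\}\times\mathbb R_+^{m-p}$, constraint nondegeneracy [8, 22] requires the subspace

$$\{(\mathcal A(X),X):X\in\mathcal S^n\}+\operatorname{lin}T_{\mathcal Q}(s^*)\times\operatorname{lin}T_{\mathcal S^n_+}(X^*)\tag{2.3}$$

to equal $\mathbb R^m\times\mathcal S^n$. Here $\operatorname{lin}T$ is the lineality space of the tangent cone. A pair $(h,Y)$ is orthogonal to (2.3) exactly when $Y=-\mathcal A^*h$, $s^*\circ h=0$ and $YX^*=0$. Hence $d$ is the codimension of (2.3), and nondegeneracy means $d=0$.

Let $\sigma_1\le\dots\le\sigma_m$ be the singular values of $C_*$, and let $\sigma_{m+1}=\infty$. For $\max\{d,1\}\le\ell\le m$ set

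$$\sigma=\min\{1,\sigma_{\ell+1}\}>0,\qquad \kappa=(B/\sigma)^2,\qquad D=R/\sigma .\tag{2.4}$$

The algorithm does not need to know $B$, $R$ or $\sigma$.

The next lemma shows that the error $y-y^*$, which may be long, almost lies in the kernel of a computable operator.

**Lemma 2.1** *For $y,y'\in\mathcal L$,*

$$\Delta(y)=\tfrac12\|X(y)-X^*\|_F^2+\langle S(y),X^*\rangle+\langle s^*,y\rangle,\tag{2.5}$$

$$\|C(y)-C_*\|\le2\sqrt{\Delta(y)},\tag{2.6}$$

$$\|C(y')(y-y^*)\|\le6B\sqrt{\max\{\Delta(y),\Delta(y')\}}.\tag{2.7}$$

*Proof* Write $X=X(y)$, $S=S(y)$, $h=y-y^*$ and $H=\mathcal A^*h=X-X^*-S+S(y^*)$. Since $b=\mathcal A(X^*)-s^*$,

$$\langle b,h\rangle=\langle X^*,X-X^*-S\rangle-\langle s^*,y\rangle .$$

This gives (2.5), whose three terms are nonnegative.

Let $e=\|X-X^*\|_F$. Since $\|s(y)-s^*\|\le e$, we have $\|C(y)-C_*\|\le\sqrt2\,e$, and (2.6) follows.

From $SX=0$ and $S(y^*)X^*=0$ we get $HX^*=(X-X^*)X^*+S(X-X^*)$. Also $s^*\circ h=s^*\circ y$. Therefore

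$$\|C_*h\|^2\le4B^2e^2+B^2\langle s^*,y\rangle\le8B^2\Delta(y).$$

Finally, $\|H\|_2\le2B$ and $|h_i|\le B$ for $i\in\mathcal I$, so

$$\|(C(y')-C_*)h\|^2\le5B^2\|X(y')-X^*\|_F^2\le10B^2\Delta(y').$$

As $\sqrt8+\sqrt{10}<6$, (2.7) follows. □

## 3 Algorithm

Each iteration first tries Newton steps. If they fail, it restarts an accelerated gradient method from points chosen by a cutting-plane search along $\ell$ flat directions. These directions are obtained from

$$Q(y)=C(y)^TC(y)/\Lambda(y),\qquad \Lambda(y)=1+\|X(y)\|_2^2+\|s(y)\|_\infty^2 .$$

We have $0\preceq Q(y)\preceq I$, and $1\le\Lambda\le3B^2$ on $\mathcal L$. The matrix $Q(y)$ is never formed, since $C^TCh=\frac12\mathcal A(HX^2+X^2H)+s\circ s\circ h$ with $H=\mathcal A^*h$.

A *basic operation* is one evaluation of $f$ and $g$, or one product of a vector with $Q(y)$ or with a generalized Hessian, together with $O(\ell m)$ further flops. It costs $O(n^3+\ell m)$ flops and $O(1)$ applications of $\mathcal A$ and $\mathcal A^*$. We assume exact arithmetic and, as in [22], count a spectral decomposition as $O(n^3)$ flops.

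### 3.1 The accelerated gradient step

We use Nesterov's method in the form of [1]. Given $z\in\mathbb R^m$ and an integer $T\ge1$, put $\alpha_i=i/2$, $\beta_i=i(i+1)/4$ and $v_0=\hat y_0=z$. For $i=1,\dots,T$ let

$$w_i=\frac{\beta_{i-1}\hat y_{i-1}+\alpha_iv_{i-1}}{\beta_i},\quad v_i=\Pi_{\mathcal Y}\big(v_{i-1}-\alpha_ig(w_i)\big),\quad \hat y_i=\frac{\beta_{i-1}\hat y_{i-1}+\alpha_iv_i}{\beta_i}.$$

The output $\mathrm{AG}(z,T)$ is the pair $\hat y=\hat y_T\in\mathcal Y$ and $\xi=(z-v_T)/\beta_T$.

**Lemma 3.1** *For all $y\in\mathcal Y$ and $z'\in\mathbb R^m$,*

$$f(\hat y)+\langle\xi,z'-z\rangle\le f(y)+2\|z'-y\|^2/T^2.\tag{3.1}$$

*Proof* We have $\hat y_i-w_i=(\alpha_i/\beta_i)(v_i-v_{i-1})$ and $\alpha_i^2\le\beta_i$. Convexity and the Lipschitz continuity of $g$ therefore give

$$\beta_if(\hat y_i)\le\beta_{i-1}f(\hat y_{i-1})+\alpha_if(y)+\alpha_i\langle g(w_i),v_i-y\rangle+\tfrac12\|v_i-v_{i-1}\|^2 .$$

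By the projection inequality, the last two terms sum to at most $\frac12\|v_{i-1}-y\|^2-\frac12\|v_i-y\|^2$. Summing over $i$,

$$2\beta_T\big(f(\hat y)-f(y)\big)\le\|z-y\|^2-\|v_T-y\|^2.\tag{3.2}$$

Put $e=z-v_T$ and add $2\langle e,z'-z\rangle$ to both sides. The right side becomes $2\langle e,z'-y\rangle-\|e\|^2\le\|z'-y\|^2$. Now divide by $2\beta_T\ge T^2/2$. □

### 3.2 Identification of the flat directions

Let $\mathrm{Ch}_T$ be the Chebyshev polynomial of degree $T$, and put

$$a=\frac4{T^2},\qquad \pi(t)=\frac{\mathrm{Ch}_T(1+2a-2t)}{\mathrm{Ch}_T(1+2a)},\qquad \chi(t)=\frac{1-\pi(t)}t .$$

Both $\pi$ and $\chi$ are polynomials. By three-term recurrences, either can be applied to a vector with $O(T)$ matrix–vector products. Since $\mathrm{Ch}_T(1+2a)\ge1+2aT^2=9$,

$$|\pi(t)|\le\frac19,\qquad \frac8{9t}\le\chi(t)\le\frac{10}{9t}\qquad(a\le t\le1+a).\tag{3.3}$$

Given a point $x_0$ and an integer $J$, draw a fresh matrix $\Gamma\in\mathbb R^{m\times\ell}$ with independent standard Gaussian entries. Compute $U\in\mathbb R^{m\times\ell}$ such that

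$$U^TU=I,\qquad \operatorname{range}U\supseteq\operatorname{range}\big(\chi(Q(x_0)+aI)^J\,\Gamma\big).\tag{3.4}$$

The matrix $U$ captures the flat directions only roughly. Its role is to fix the coordinates $u=U^Ty$. At later points $x_j$ the directions are refined, starting from $W_{-1}=0$, by

$$M_j=\tfrac12\big(Q(x_j)+UU^T\big),\qquad W_j=\pi(M_j)W_{j-1}+\tfrac12\chi(M_j)U.\tag{3.5}$$

This is a warm-started Chebyshev iteration for the system $(Q(x_j)+UU^T)W=U$.

### 3.3 The subspace search

For a compact convex set $\mathcal P\subset\mathbb R^\ell$, let $\omega(\mathcal P)$ be the largest volume of an ellipsoid in $\mathcal P$, divided by the volume of the unit ball. An inscribed ellipsoid is *$\gamma$-maximal* if it has at least the fraction $\gamma$ of the largest volume. We use the following theorem of Tarasov, Khachiyan and Erlikh [25]; see also [14].

**Lemma 3.2** *Let $\mathcal P$ be a convex body. If a closed half-space $\mathcal H$ has the centre of a $\gamma$-maximal ellipsoid of $\mathcal P$ on its boundary, then $\omega(\mathcal P\cap\mathcal H)\le0.844\,\gamma^{-2}\omega(\mathcal P)$.*

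For $\gamma=0.99$ the factor is less than $2^{-1/5}$. In the following procedure, $x$ is always the best point found so far.

**Algorithm 1: Subspace search.** Input: $y\in\mathcal L$ and integers $N\ge2$, $T\ge1$.

1. Set $J=N+2\lceil\log_2(mT)\rceil$ and $x=y^+$. Repeat $J$ times: compute $(\hat y,\xi)=\mathrm{AG}(x,T)$, and set $x=\hat y$ if $f(\hat y)<f(x)$. Then set $x_0=x$.
2. Compute $U$ by (3.4). Set $W_{-1}=0$, $\psi\equiv-\infty$ and $\mathcal U=\{u\in\mathbb R^\ell:\|u-U^Tx_0\|_\infty\le2^{J+1}\}$.
3. For $j=0,\dots,2J-1$, perform *phase $j$*:
   - (a) Set $x_j=x$, $\rho_j=2^{J-j}$ and $\delta_j=2\rho_j^2/T^2$. Compute $W_j$ by (3.5), and define $z_j(u)=x_j+W_j(u-U^Tx_j)$.
   - (b) Compute $\varphi$ with $\min_{\mathcal U}\psi-\delta_j\le\varphi\le\min_{\mathcal U}\psi$. If $\varphi\ge f(x)-4\delta_j$, end the phase.
   - (c) Let $\hat u$ be the centre of a 0.99-maximal ellipsoid of $\mathcal P=\{u\in\mathcal U:\psi(u)\le f(x)-2\delta_j\}$. Compute $(\hat y,\xi)=\mathrm{AG}(z_j(\hat u),T)$.
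   - (d) Replace $\psi$ by its maximum with the *cut* $u\mapsto f(\hat y)+\langle W_j^T\xi,u-\hat u\rangle-\delta_j$. Set $x=\hat y$ if $f(\hat y)<f(x)$. If $40\ell J$ cuts have been made in total, return $x$. Otherwise go to (b).
4. Return $x$.

Step 3(c) is reached only when $\min_{\mathcal U}\psi<f(x)-3\delta_j$, so $\mathcal P$ then has interior points. Every call takes $O(\ell TJ)$ basic operations and returns a point $x\in\mathcal L$ with $f(x)\le f(y)$.

### 3.4 The semi-smooth Newton step

Let $Z(y)=P\operatorname{diag}(\lambda)P^T$ with $P$ orthogonal, and let $\lambda_i^+=\max\{\lambda_i,0\}$. Define

$$\mathcal VH=P\big(\Omega\circ(P^THP)\big)P^T,\qquad \Omega_{ij}=\frac{\lambda_i^++\lambda_j^+}{|\lambda_i|+|\lambda_j|},\qquad \frac00:=0 .$$

Then $\mathcal V$ belongs to the B-subdifferential of $[\cdot]_+$ at $Z(y)$ [7, Proposition 2]. Put $V=\mathcal A\mathcal V\mathcal A^*$. Let $\mathcal B=\{i\in\mathcal I:y_i\le g_i(y)\}$ be the active set and $\mathcal F$ its complement. The usual active-set Newton step $h$ is given by

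$$h_{\mathcal B}=-y_{\mathcal B},\qquad V_{\mathcal F\mathcal F}h_{\mathcal F}=-g_{\mathcal F}(y)-V_{\mathcal F\mathcal B}h_{\mathcal B}.\tag{3.6}$$

We apply CG to this system until its residual is at most $\varrho(y)^2$, a step limit is reached, or CG breaks down. We then set $\mathcal N(y)=\Pi_{\mathcal Y}(y+h)$.

### 3.5 The complete algorithm

**Algorithm 2.** Input: $y^0\in\mathcal Y$, $\ell\in\{1,\dots,m\}$ and $\varepsilon\ge0$. For $k=0,1,\dots$, while $\varrho_k:=\varrho(y^k)>\varepsilon$:

1. Set $\tau_k=\min\{\varrho_k,\frac12\}^2$ and $N_k=\lceil\log_2(1/\tau_k)\rceil$.
2. For $T=1,2,4,\dots$, perform the following *pass*, until a point is accepted as $y^{k+1}$:
   - (a) Compute $\hat y=\mathcal N(\mathcal N(y^k))$ with at most $TN_k$ CG steps per system. Accept $\hat y$ if $f(\hat y)\le f(y^k)$ and $\varrho(\hat y)\le\tau_k$.
   - (b) Otherwise run Algorithm 1 on $(y^k,N_k,T)$. Accept its output $x$ if $\varrho(x)\le\tau_k$.

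**Remark 3.1** The computations of $\varphi$ and $\hat u$ in Algorithm 1 are not counted as basic operations. They concern $O(\ell J)$ affine functions of $\ell$ variables. Each needs a number of arithmetic operations polynomial in $\ell$, $J$ and $\log R$, for the following reason.

Since $|\pi|\le1$ on $[0,1]$, Markov's inequality for polynomials gives $|\chi|\le2T^2$ there, so $\|W_j\|\le2JT^2$. By (3.2), the slopes of the cuts and their values relative to $f^*$ are bounded by $(2^JR)^{O(1)}$, whereas $\delta_j\ge2^{-O(J)}$. Thus $\mathcal P$ contains a ball of radius $(2^JR)^{-O(1)}$ in Step 3(c). The ellipsoid method and the algorithm of [14] then have the stated cost. Apart from these auxiliary problems, the storage is $O(n^2+\ell m)$.

## 4 Convergence analysis

Global convergence needs no hypothesis on $\ell$ or on the iteration matrices.

**Theorem 4.1** *Under Assumption 2.1, every iteration of Algorithm 2 is finite, $y^k\in\mathcal L$, and*

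$$\varrho_{k+1}\le\min\{\varrho_k,\tfrac12\}^2,\qquad \|X(y^k)-X^*\|_F\le\varrho_k+\sqrt{2R\varrho_k}.$$

*If the sequence $\{y^k\}$ is infinite, all its accumulation points solve (2.1).*

*Proof* Accepted points do not increase $f$, so $y^k\in\mathcal L$. By (3.1) with $z'=z$ and by (2.2), Step 1 of Algorithm 1 yields

$$\Delta(x_0)\le\min\{2R^2/T^2,\ R\varrho(y)\}.\tag{4.1}$$

Hence the output satisfies $\varrho(x)\le2R/T$, and it is accepted for large $T$. The first inequality of the theorem is the acceptance test. The second follows by applying (2.5) and (2.2) at $(y^k)^+$, because $X(\cdot)$ is 1-Lipschitz. The last claim follows from the continuity of $\varrho$. □

This argument allows $T$ to be as large as $R/\tau_k$. We now show that $T=O(\sqrt\kappa)$ suffices. In Lemmas 4.1–4.3 we assume $\ell\ge\max\{d,1\}$ and consider a call of Algorithm 1 in which

$$T\ge3000\sqrt\kappa,\qquad \Delta(x_0)\le\sigma^2/6400,\qquad 2^J\ge R.\tag{4.2}$$

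The numerical constants are not optimized.

**Lemma 4.1** *Under (4.2), the following holds with probability at least $1-2^{-N-1}$. For all $x\in\mathcal L$ with $f(x)\le f(x_0)$ and all $h\in\mathbb R^m$,*

$$\|C(x)h\|^2+\|U^Th\|^2\ge(\sigma/20)^2\|h\|^2.\tag{4.3}$$

*Proof* The claim is trivial for $\ell=m$, so let $\ell<m$. Let $t_1\le\dots\le t_m$ be the eigenvalues of $Q(x_0)$. Put $\sigma'=39\sigma/40$ and $\bar t=\sigma'^2/\Lambda(x_0)$. By (2.6), $\|C(x_0)-C_*\|\le\sigma/40$, so $t_{\ell+1}\ge\bar t$. Moreover, $\bar t\ge1/(4\kappa)\ge8a$. By (3.3), the function $r(t)=\chi(t+a)$ satisfies

$$r(t)\ge\frac{32}{9\bar t}\quad(0\le t\le\bar t/8),\qquad 0<r(t)\le\frac{10}{9\bar t}\quad(\bar t\le t\le1).\tag{4.4}$$

Work in an orthonormal eigenbasis of $Q(x_0)$, in which $\Gamma$ is still standard Gaussian. Let $\Gamma_1$ consist of its first $\ell$ rows and $\Gamma_2$ of the others. Put $\theta=2^{-N-2}$. By Markov's inequality, $\|\Gamma_2\|_F\le m/\sqrt\theta$ except with probability $\theta$.

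The reciprocal norm of a row of $\Gamma_1^{-1}$ is the distance of a column of $\Gamma_1$ from the span of the other columns. This is distributed as the modulus of a standard Gaussian, so it is below $\theta/\ell$ with probability at most $\theta/\ell$. Thus $\|\Gamma_1^{-1}\|_F\le\ell^{3/2}/\theta$ except with probability $\theta$. Since $3^J\ge3^N(mT)^3$, with probability at least $1-2\theta$ we have

$$3^{-J}\|\Gamma_2\Gamma_1^{-1}\|\le3^{-J}\cdot8\cdot2^{3N/2}m^{5/2}\le\tfrac12 .$$

Assume this event. Let $E$ be the span of the eigenvectors with $t_i\le\bar t/8$, all of which have $i\le\ell$. For $e\in E$, choose $c$ so that the first $\ell$ coordinates of $r(Q(x_0))^J\Gamma c$ agree with those of $e$. By (4.4), the remaining coordinates have norm at most $3^{-J}\|\Gamma_2\Gamma_1^{-1}\|\|e\|\le\|e\|/2$. Hence $\operatorname{dist}(e,\operatorname{range}U)\le\|e\|/2$, and so $\|e\|\le2\|U^Te\|$.

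Write $h=e+e'$ with $e\in E$ and $e'\perp E$. Then $\|e'\|\le\sqrt8\,\|C(x_0)h\|/\sigma'$, and

$$\|h\|\le2\|U^Th\|+3\|e'\|\le\frac{\sqrt{76}}{\sigma'}\big(\|C(x_0)h\|^2+\|U^Th\|^2\big)^{1/2}.$$

So the map $h\mapsto(C(x_0)h,U^Th)$ has smallest singular value at least $\sigma/10$. By (2.6), $\|C(x)-C(x_0)\|\le\sigma/20$, and (4.3) follows. □

The next lemma shows that a cut made at low accuracy remains valid in all later phases.

**Lemma 4.2** *Assume (4.2) and (4.3), and let $u^*=U^Ty^*$. Every phase $j$ that is reached has the following properties.*

1. *$\Delta(x_j)\le16\delta_j$.*
2. *$\|W_j\|\le T/2$, and $\|(I-W_jU^T)(w-y^*)\|\le\rho_j/2$ for all $w\in\mathcal L$ with $\Delta(w)\le16\delta_j$.*
3. *The ball $\mathbb B_j$ with centre $u^*$ and radius $\rho_j/T$ lies in $\mathcal U$, and $\psi\le f^*$ on $\mathbb B_j$ throughout the phase.*
4. *If the phase ends in Step 3(b), then $\Delta(x)\le4\delta_j$.*

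*Proof* We use induction on $j$. Property 2 holds for $j=-1$ with $\rho_{-1}=2^{J+1}$ and every $w\in\mathcal L$, since $W_{-1}=0$ and $R\le2^J$. Property 1 holds for $j=0$ because $2^J\ge T$ gives $16\delta_0\ge32$. For $j>0$ it is property 4 of the previous phase.

To prove property 2, note that (4.3) and $1\le\Lambda(x_j)\le3B^2$ give $2M_j\succeq I/(1200\kappa)$. Thus the spectrum of $M_j$ lies in $[a,1]$, and $\|\pi(M_j)\|\le1/9$. Let $\bar W=(2M_j)^{-1}U$. Then (3.5) reads

$$W_j=\pi(M_j)W_{j-1}+(I-\pi(M_j))\bar W.\tag{4.5}$$

Define $Kh=(C(x_j)h,\sqrt{\Lambda(x_j)}\,U^Th)$. By (4.3), its left inverse $K^\dagger=(K^TK)^{-1}K^T$ has norm at most $20/\sigma$. Since $K^TK=2\Lambda(x_j)M_j$,

$$\bar Wu=K^\dagger\big(0,\sqrt{\Lambda(x_j)}\,u\big),\qquad (I-\bar WU^T)h=K^\dagger\big(C(x_j)h,0\big).$$

The first identity gives $\|\bar W\|\le35\sqrt\kappa$. Hence $\|W_j\|\le T/18+39\sqrt\kappa\le T/2$ by (4.5).

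Now let $h=w-y^*$ with $\Delta(w)\le16\delta_j$. The second identity, (2.7) and property 1 give

$$\|(I-\bar WU^T)h\|\le120\sqrt\kappa\,\sqrt{16\delta_j}=\frac{120\sqrt{32\kappa}}T\rho_j\le\frac{\rho_j}4 .$$

By (4.5), $I-W_jU^T=\pi(M_j)(I-W_{j-1}U^T)+(I-\pi(M_j))(I-\bar WU^T)$. Property 2 for $j-1$ applies to $w$, so

$$\|(I-W_jU^T)h\|\le\frac19\rho_j+\frac{10}9\cdot\frac{\rho_j}4\le\frac{\rho_j}2 .$$

For property 3, the inclusion $\mathbb B_j\subset\mathcal U$ follows from $\|u^*-U^Tx_0\|\le R\le2^J$. For $u\in\mathbb B_j$, the vector

$$z_j(u)-y^*=(I-W_jU^T)(x_j-y^*)+W_j(u-u^*)$$

has norm at most $\rho_j$. Apply (3.1) with $z=z_j(\hat u)$, $z'=z_j(u)$ and $y=y^*$. This shows that every cut of phase $j$ is at most $f^*$ at $u$. The same holds for earlier cuts, since the balls are nested.

Finally, if the phase ends in Step 3(b), then $f(x)-4\delta_j\le\varphi\le\psi(u^*)\le f^*$. This is property 4. □

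**Lemma 4.3** *Assume (4.2) and (4.3). Then Algorithm 1 completes all its phases with at most $37\ell J$ cuts, and its output satisfies $\varrho(x)\le2^{-N}$.*

*Proof* We analyse the procedure without the limit on the number of cuts, and show that the limit is not reached. Consider

$$\mathcal P_0=\{u\in\mathcal U:\psi(u)\le f(x)\}.$$

This set contains $\mathcal P$. It shrinks during the entire call, since $\psi$ increases and $f(x)$ decreases. By Lemma 4.2 it always contains a ball of radius $2^{-J}/T$. Let $\omega_j$ be the value of $\omega(\mathcal P_0)$ at the start of phase $j$, and let $\omega_{2J}$ be its final value.

When Step 3(c) is reached, some $\bar u\in\mathcal U$ has $\psi(\bar u)\le f(x)-3\delta_j$. By convexity, $\frac23\bar u+\frac13\mathcal P_0\subset\mathcal P$. Hence

$$\omega(\mathcal P)\ge4^{-\ell}\omega(\mathcal P_0).\tag{4.6}$$

After Step 3(d) we have $\psi(\hat u)\ge f(\hat y)-\delta_j>f(x)-2\delta_j$. The new $\mathcal P$ is thus a closed convex subset of the old one that misses $\hat u$. It lies in a half-space with $\hat u$ on its boundary. By Lemma 3.2, just before the $i$th cut of phase $j$ we have $\omega(\mathcal P)\le2^{-(i-1)/5}\omega_j$.

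Together with (4.6), this shows that the phase is finite and makes at most

$$1+10\ell+5\log_2(\omega_j/\omega_{j+1})$$

cuts. We have $\omega_0=2^{(J+1)\ell}$ and $\omega_{2J}\ge(2^{-J}/T)^\ell$, so $\log_2(\omega_0/\omega_{2J})\le3\ell J$. The total number of cuts is therefore at most $2J(1+10\ell)+15\ell J\le37\ell J$.

After the last phase, $\Delta(x)\le4\delta_{2J-1}=32\cdot4^{-J}/T^2$. By (2.2), $\varrho(x)\le8\cdot2^{-J}/T\le2^{-N}$. □

We can now prove the main result.

**Theorem 4.2** *Let Assumption 2.1 hold and let $\max\{d,1\}\le\ell\le m$. Define $\sigma,\kappa,D$ by (2.4), and put $\eta=\sigma^2/(6400mR)$. There is an absolute constant $c$ such that Algorithm 2 has the following properties.*

(i) *Suppose that $\varrho_k\le\eta$, and condition on the earlier iterations. Then iteration $k$, which achieves $\varrho_{k+1}\le\varrho_k^2$, uses at most*

$$c\,\ell\sqrt\kappa\,\log(1/\varrho_k)$$

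*basic operations, both in expectation and with probability at least $1-\varrho_k^2$.*

(ii) *For $0<\varepsilon\le\frac12$, the expected total number of basic operations is at most*

$$c\,\ell\Big(\sqrt\kappa\,\log\frac1\varepsilon+D\log^2(2mD)\Big).$$

*Proof* A pass with parameter $T$ costs $O(\ell T(N_k+\log(2mT)))$ basic operations. Call iteration $k$ *late* if $\varrho_k\le\eta$, and *early* otherwise. Let $T_*$ be the least power of two that is at least $3000\sqrt\kappa$ in a late iteration, and at least $3000D$ in an early one.

Every call of Algorithm 1 with $T\ge T_*$ satisfies (4.2). In a late iteration, (4.1) gives $\Delta(x_0)\le R\eta\le\sigma^2/6400$, and $2^J\ge\varrho_k^{-2}\ge R$. In an early iteration, $D\ge\sqrt\kappa$, (4.1) gives $\Delta(x_0)\le2R^2/T^2\le\sigma^2/6400$, and $2^J\ge T\ge R$.

By Lemmas 4.1 and 4.3, each such pass fails with conditional probability at most $2^{-N_k-1}\le\min\{\frac18,\tau_k\}$. The passes with $T\le T_*$ together cost

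$$O\big(\ell T_*(N_k+\log(2mT_*))\big).\tag{4.7}$$

The pass with $T=2^iT_*$ is reached with probability at most $8^{-i}$, and it costs $O((i+1)2^i)$ times (4.7). Thus (4.7) bounds the cost of the iteration in expectation, and also with probability at least $1-\tau_k$.

In a late iteration, $mT_*\le6000mB/\sigma\le1/\eta\le1/\varrho_k$ and $N_k\le2\log_2(1/\varrho_k)+1$. This proves (i).

For (ii), note that $1/\eta\le6400mD^2$. By Theorem 4.1 there are $O(\log(2mD))$ early iterations, and each has $N_k=O(\log(2mD))$. By (4.7) they contribute $O(\ell D\log^2(2mD))$. Along the late iterations, $\log(1/\varrho_k)$ at least doubles at each step and stays below $\log(1/\varepsilon)$. Its sum is therefore at most $2\log(1/\varepsilon)$ for every outcome. Adding the conditional expectations gives (ii). □

**Remark 4.1** The defect need not be known. Suppose that the pass with parameter $T$ uses $\ell=\min\{T,m\}$. Fix any $\ell_0$ with $\max\{d,1\}\le\ell_0\le m$, and define $\kappa$ and $\eta$ with $\ell_0$. Since $\sigma$ is nondecreasing in $\ell$, a late pass fails with probability at most $\frac18$ once $T\ge\max\{\ell_0,3000\sqrt\kappa\}$. The factor $2^i$ in the proof becomes $4^i$, and the series still converges. A late iteration then costs $O((\ell_0^2+\kappa)\log(1/\varrho_k))$ basic operations in expectation.

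**Remark 4.2** A large defect does no harm if quadratic growth holds, that is, if $\Delta(y)\ge\mu\operatorname{dist}(y,\mathcal Y^*)^2$ on $\mathcal L$ for some $\mu\in(0,1]$. For $T\ge6/\sqrt\mu$, (3.1) shows that each restart in Step 1 of Algorithm 1 divides $\Delta$ by at least 16. By (2.2), such a pass succeeds whenever $\varrho_k\le1/(2R)$, for every $\ell\ge1$. This is the classical restart argument [19].

## 5 Local quadratic convergence

It remains to show that on nondegenerate problems the subspace search is eventually switched off. This recovers the conclusion of [22, Theorem 5.3] for our algorithm without strict complementarity. The argument follows the standard semi-smooth analysis; compare [8, 16, 21].

**Theorem 5.1** *Let Assumption 2.1 hold, and let $d=0$ and $\varepsilon=0$. Then $\mathcal Y^*=\{y^*\}$. Unless Algorithm 2 stops at $y^*$, it accepts its first Newton trial for all large $k$. From then on, the Newton iterates $y^k,\mathcal N(y^k),y^{k+1},\dots$ converge Q-quadratically to $y^*$.*

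*Proof* By (2.7) with $y'=y^*$,

$$\sigma_1^2\|y-y^*\|^2\le36B^2\Delta(y)\qquad(y\in\mathcal L).\tag{5.1}$$

Hence $y^*$ is the only solution, and $y^k\to y^*$ by Theorem 4.1. Applying (5.1) and (2.2) at $y^+$ gives

$$\|y-y^*\|\le\varrho(y)+(6B/\sigma_1)\sqrt{\varrho(y)\|y-y^*\|}.$$

It follows that $\|y-y^*\|=O(\varrho(y))$ on $\mathcal L$. Conversely, $\varrho(y)\le3\|y-y^*\|$ for all $y$.

Let $y\in\mathcal Y$ be close to $y^*$. Then $y^*_{\mathcal B}=0$ and $s^*_{\mathcal F}=0$. Since $2\|Z(y)\|_2^2\,\Omega_{ij}\ge(\lambda_i^+)^2+(\lambda_j^+)^2$, every $v$ supported on $\mathcal F$ satisfies

$$\|Z(y)\|_2^2\,\langle v,Vv\rangle\ge\|(\mathcal A^*v)X(y)\|_F^2\ge\big(\sigma_1-\|y-y^*\|\big)^2\|v\|^2.\tag{5.2}$$

So $V_{\mathcal F\mathcal F}$ is uniformly positive definite. For large $k$ the CG step limit exceeds $m$, and CG meets its residual test. By (3.6), $(y+h-y^*)_{\mathcal B}=0$ and

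$$V_{\mathcal F\mathcal F}(y+h-y^*)_{\mathcal F}=\big[V(y-y^*)-g(y)+g(y^*)\big]_{\mathcal F}+O(\varrho(y)^2).$$

The bracket is $O(\|y-y^*\|^2)$, because $[\cdot]_+$ is strongly semi-smooth [24]. Therefore $\|\mathcal N(y)-y^*\|=O(\|y-y^*\|^2)$.

Put $e_k=\|y^k-y^*\|$. The trial point $\hat y=\mathcal N(\mathcal N(y^k))$ is within $O(e_k^4)$ of $y^*$, so $\varrho(\hat y)$ and $\Delta(\hat y)$ are $O(e_k^4)$. Both $\tau_k$ and $\Delta(y^k)$ are at least a constant multiple of $e_k^2$. Hence $\hat y$ is accepted for all large $k$. □

**Remark 5.1** Since $V\preceq I$, (5.2) bounds the condition number of the Newton system asymptotically by $(B/\sigma_1)^2$. The standard CG estimate for one Newton step is then $O((B/\sigma_1)\log(1/\varrho))$ products. Theorem 4.2 replaces $\sigma_1$ by $\min\{1,\sigma_{\ell+1}\}$ at the price of a factor $\ell$. It thus also improves this estimate for nondegenerate problems in which $C_*$ has a few very small singular values.

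## 6 A degenerate example

The following chain is modelled on the examples of high singularity degree in [23]. Let $m=p=d$, $n=2d$ and $b=0$, and define $G$ and $\mathcal A$ by

$$Z(y)=-\frac12\operatorname{diag}\left(\begin{pmatrix}1&y_1\\y_1&y_2\end{pmatrix},\dots,\begin{pmatrix}1&y_{d-1}\\y_{d-1}&y_d\end{pmatrix},\begin{pmatrix}1&y_d\\y_d&0\end{pmatrix}\right).$$

Then $\|\mathcal A\|\le1$ and $f\ge0$. The function $f$ vanishes exactly when all the displayed blocks are positive semidefinite, which forces $y=0$. Thus $\mathcal Y^*=\{0\}$, $X^*=0$, and the defect is $d$. Since $X^*+S(0)$ is singular, strict complementarity in the semidefinite sense fails as well.

At $y_i=t^{2^{i-1}}$ with $t>0$, only the last block is indefinite, and its negative eigenvalue is at least $-y_d^2$. Hence

$$\Delta(y)\le\tfrac18\,t^{2^{d+1}},\qquad \operatorname{dist}(y,\mathcal Y^*)\ge t .$$

The dual therefore satisfies no growth condition of order less than $2^{d+1}$.

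Now form the direct sum of this problem with a fixed nondegenerate instance, and start the chain variables at zero. The defect is $d$, and $\sigma_{d+1}$ is the smallest singular value for the nondegenerate summand.

On $\mathcal L$, each displayed block becomes positive semidefinite after adding $\nu I$, where $\nu=2\sqrt{2\Delta(y^0)}$. So $y_i^2\le(1+\nu)(y_{i+1}+\nu)$ with $y_{d+1}=0$. By backward induction, $|y_i|\le2(1+\nu)$. For $\ell=d$, it follows that $B$ and $\kappa$ are bounded independently of $d$, and $R=O(\sqrt d)$. Theorem 4.2 gives an expected number

$$O\big(d\log(1/\varepsilon)+d^{3/2}\log^2(2d)\big)$$

of basic operations. The constant depends only on the nondegenerate summand and its starting point, although the growth order is exponential in $d$.

## 7 Conclusion

For LSSDP with a nonempty bounded dual solution set, the KKT residual can be squared at an explicit matrix-free cost without strict complementarity or constraint nondegeneracy. When the memory parameter $\ell$ is at least the defect, the expected cost per digit is asymptotically $O(\ell\sqrt\kappa)$ basic operations, in addition to auxiliary problems in dimension $\ell$. The results concern Algorithm 2 in exact arithmetic, not the unmodified method of [22], and we have not tested the algorithm numerically. We do not know whether the factor $\ell$ can be reduced, or whether a similar bound holds when the dual optimum is not attained.
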